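# A square-root law for the sparsity levels skipped by ℓ₀-regularized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares regularized with the ℓ₀-norm can miss solutions of least squares constrained by k-sparsity. We ask whether a well-chosen M × N dictionary can prevent this for all data at small values of k. We prove that for every dictionary and every η ∈ (0,1], there are data for which the regularized solution passes from zero to at least c(√M + ηM)/log(N/η) nonzero entries while the parameter decreases by a factor 1 + η. We construct dictionaries with quasi-polynomially many columns for which this number is always O((√M + ηM) log⁶M). Every dictionary also has a jump of size at least c(M/log²N)^{1/9} at a single parameter value. The least number of columns for which the level k = 1 is reached on a parameter interval, for all nonzero data, is exp(M^{1/2+o(1)}).

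**Keywords:** ℓ₀-regularization; k-sparsity constraint; quasi-equivalence; dictionary design; regularization path; Borsuk–Ulam theorem.

## 1 Introduction

Given a dictionary $A\in\mathbb R^{M\times N}$ and data $d\in\mathbb R^M$, consider the problems

$$(\mathcal R_\beta)\qquad \min_{u\in\mathbb R^N}\ \mathcal F_\beta(u):=\|Au-d\|^2+\beta\|u\|_0,\qquad \beta>0,$$

$$(\mathcal C_k)\qquad \min_{u\in\mathbb R^N}\ \|Au-d\|^2\quad\text{subject to}\quad\|u\|_0\le k .$$

Let $\widehat F_\beta(d)$ be the optimal set of $(\mathcal R_\beta)$ and $\theta_d(k)$ the optimal value of $(\mathcal C_k)$.

Nikolova [6] proved that every solution of $(\mathcal R_\beta)$ solves some $(\mathcal C_k)$, but that runs of consecutive sparsity levels can be skipped. The skipped levels depend on both $A$ and $d$. The dictionary can often be designed, whereas the data cannot. This raises the following question.

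*How many of the first sparsity levels must be lost, for some data, when the dictionary is chosen as well as possible?*

For a *resolution* $\eta\in[0,1]$, define the *first jump* of $A$ by

$$J_\eta(A):=\max\big\{\|\hat u\|_0\ :\ d\in\mathbb R^M,\ \beta>0,\ 0\in\widehat F_{(1+\eta)\beta}(d),\ \hat u\in\widehat F_\beta(d)\big\}.\tag{1.1}$$

**Remark 1.** If $\beta'<\beta''$, every solution of $(\mathcal R_{\beta'})$ has at least as many nonzero entries as every solution of $(\mathcal R_{\beta''})$. Let $(d,\beta)$ realize (1.1) and let $1\le k<J_\eta(A)$. Then a solution of $(\mathcal C_k)$ can solve $(\mathcal R_{\beta'})$ only if $\beta'\in[\beta,(1+\eta)\beta]$. For $\eta=0$, quasi-equivalence in the sense of [6] thus fails at all these levels. For $\eta>0$, one step of a geometric parameter grid can pass over all of them.

### 1.1 Related work

**On the two problems.** For fixed data, [6] describes the relationship between the optimal sets through the sequence $\theta_d(k)$. It gives a condition for skipped levels in Lemma 11 and notes the instability of quasi-equivalence in Remark 8. Soussen, Idier, Duan and Brie [7] identify the regularized path with the convex envelope of the Pareto frontier. We know of no earlier bound on (1.1) that holds for all dictionaries.

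**On the topological tools.** Figiel, Lindenstrauss and Milman [3] bounded the dimension of a symmetric polytope by a constant times the product of the logarithms of its vertex and facet numbers. Frick, Hosseini and Vasileuski [4] asked for a topological version, and a proof for simplicial complexes is given by Zhang [9]. Lemma 2 below is a variant of that inequality. We include a proof of the form we need and claim no novelty for it.

Adiprasito, Avvakumov and Karasev [1] built small triangulations of projective space from sets consisting of one block and one index from each other block. That family is the starting point of section 4.

### 1.2 Goals and contributions

- Every dictionary obeys $J_\eta(A)\ge c(\sqrt M+\eta M)/\log(N/\eta)$ for $\eta>0$ (Theorem 1). No genericity or incoherence is assumed.
- Every dictionary obeys $J_0(A)\ge c(M/\log^2N)^{1/9}$ (Theorem 2). Both bounds extend to jumps starting at any level (Corollary 1).
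- We construct dictionaries with $\exp(O(\log^2M))$ columns and $J_\eta(A)=O((\sqrt M+\eta M)\log^6M)$. Polynomially many columns suffice if $\log^6M$ is replaced by $M^\varepsilon$ (Theorem 3).
- The least $N$ that allows $J_0(A)=1$ is $\exp(M^{1/2+o(1)})$ (Corollary 3).

Thus, up to logarithmic factors, refining the resolution reduces the best possible first jump until $\eta\approx M^{-1/2}$, and then stops helping.

### 1.3 Outline of the paper

Section 2 gives an inequality between optimal solutions and the topological lemma. The lower bounds are proved in section 3 and the dictionaries are constructed in section 4. Section 5 lists what remains open.

### 1.4 Main notation and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I_n=\{1,\dots,n\}$, and $e_j$ for the canonical basis vectors. For $\omega\subseteq\mathbb I_N$, $A_\omega$ is the corresponding column submatrix and $\Pi_\omega$ is the orthogonal projector onto its range. The letter $c$ denotes positive absolute constants that may change from line to line. The following hypothesis is always in force.

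**H1.** *$\operatorname{rank}(A)=M$ and $2\le M<N$.*

**Example 1.** For $A=(I_M,e_1)$, the data $d=(1,\dots,1)^T$ give $J_0(A)=M$. For three lines at angles of $60^\circ$ in $\mathbb R^2$, one always has $\theta_d(1)\le\theta_d(0)/4$, so $J_0(A)=1$.

## 2 Preliminary results

### 2.1 Optimal supports

Set

$$\Gamma_\beta(d):=\|d\|^2-\min\mathcal F_\beta=\max_{\omega\subseteq\mathbb I_N}\big(\|\Pi_\omega d\|^2-\beta\,\#\omega\big).\tag{2.1}$$

The maximizers $\omega$ are exactly the supports of the solutions of $(\mathcal R_\beta)$, and their columns are linearly independent. We call them *optimal supports*, and we call $\Pi_\omega d$ the *fit* of $\omega$. Optimal supports are unchanged when $(d,\beta)$ is replaced by $(td,t^2\beta)$, $t\neq0$. The set

$$K:=\{d:0\in\widehat F_1(d)\}=\{d:\|\Pi_\omega d\|^2\le\#\omega\ \ \forall\omega\}$$

is a symmetric convex body.

**Lemma 1.** *Let $\omega,\omega'$ be optimal supports for $d$ and $\beta=1$, with fits $y,y'$. Then*

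$$2\langle y,y'\rangle\ge\Gamma_1(d)+\#(\omega\cap\omega').$$

*If equality holds, then $\omega\cup\omega'$ is an optimal support.*

**Proof.** Since $\langle d,y\rangle=\|y\|^2$ and $\langle d,y'\rangle=\|y'\|^2$,

$$\begin{aligned}\Gamma_1(d)&\ge\|\Pi_{\omega\cup\omega'}d\|^2-\#(\omega\cup\omega')\\&\ge2\langle d,y+y'\rangle-\|y+y'\|^2-\#(\omega\cup\omega')\\&=2\Gamma_1(d)+\#(\omega\cap\omega')-2\langle y,y'\rangle .\end{aligned}$$

Both claims follow. □

### 2.2 A topological inequality

In this subsection, $X$ is the boundary of a symmetric convex body in $\mathbb R^M$.

**Lemma 2.** *Let $B\in[-1,1]^{P\times Q}$ and $V:=\{Bx:\|x\|_1\le1\}$. Let $\phi:X\to V$ be odd and continuous, with $\|\phi(d)\|_\infty\ge\gamma>0$ for all $d\in X$. Then*

$$M-1\le4\gamma^{-2}\log(2P)\log(2Q).$$

**Proof.** Identify $X$ with the sphere $\mathbb S^D$, $D=M-1$. We may assume that $\phi$ is smooth, since averaging over small rotations lowers $\gamma$ by an arbitrarily small amount.

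On $\mathbb R^n$, put $h_n(v):=\log\big(\frac1n\sum_i\cosh v[i]\big)$. One has

$$\|v\|_\infty-\log(2n)\le h_n(v)\le\|v\|_\infty,$$

so the convex conjugate satisfies $0\le h_n^*\le\log(2n)$ on the unit $\ell_1$-ball. The gradient $\nabla h_n$ is odd and takes values in that ball. The Hessian is positive definite and is dominated by a diagonal matrix of trace one.

Fix $\gamma'\in(0,\gamma)$. Set $\lambda:=2\log(2P)/\gamma'$ and $\mu:=2\log(2Q)/\gamma'$, and define the odd map

$$\Theta:V\to V,\qquad\Theta(v):=B\,\nabla h_Q\big(\mu B^T\nabla h_P(\lambda v)\big).$$

*The iterates stay away from zero.* On the product of the two unit $\ell_1$-balls, consider

$$\mathcal L(z,x):=z^TBx-h_P^*(z)/\lambda-h_Q^*(x)/\mu .$$

Its maximum $\Psi(x)$ over $z$ is attained at $z=\nabla h_P(\lambda Bx)$ and satisfies

$$\|Bx\|_\infty-\gamma'\le\Psi(x)\le\|Bx\|_\infty .$$

For this $z$, the maximum over the second variable is attained at $x'=\nabla h_Q(\mu B^Tz)$. Hence $\Psi(x')\ge\Psi(x)$ and $Bx'=\Theta(Bx)$. It follows that $\|\Theta^n(\phi(d))\|_\infty\ge\gamma-\gamma'$ for all $n$ and $d$.

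*A bound on volumes.* Give $\mathbb R^P$ the Riemannian metric $G(v):=\nabla^2h_P(\lambda v)$. In orthonormal frames, the differential of $\Theta$ at $v$ is

$$\lambda\mu\,\big(G(\Theta(v))^{1/2}BH^{1/2}\big)\big(H^{1/2}B^TG(v)^{1/2}\big),$$

where $H$ is a Hessian of $h_Q$. By the diagonal domination and $|B_{ij}|\le1$, each bracket has Frobenius norm at most one. Each bracket therefore multiplies $D$-dimensional volumes by at most $D^{-D/2}$. So $\Theta$ multiplies them by at most $(\lambda\mu/D)^D$.

Suppose that $D>\lambda\mu$. On the compact set $V$, the metric is equivalent to the Euclidean one. Hence the $D$-volumes of the odd maps

$$\frac{\Theta^n\circ\phi}{\|\Theta^n\circ\phi\|}:\ \mathbb S^D\to\mathbb S^{P-1}$$

tend to zero. By the Borsuk–Ulam theorem, each image meets the kernel of every linear map $\mathbb R^P\to\mathbb R^D$ in a pair of antipodal points. Crofton's formula then shows that each volume is at least that of $\mathbb S^D$, a contradiction.

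Therefore $D\le\lambda\mu$. Let $\gamma'$ tend to $\gamma$. □

We shall build odd maps from covers. Suppose that open sets $U_1,\dots,U_n$ cover $X$ and that $U_a\cap(-U_a)=\emptyset$ for all $a$. With $\chi_a(d):=\operatorname{dist}(d,X\setminus U_a)$, put

$$p_a(d):=\frac{\chi_a(d)-\chi_a(-d)}{\sum_b\big(\chi_b(d)+\chi_b(-d)\big)}.\tag{2.2}$$

Then $p$ is odd and continuous, and $\|p(d)\|_1=1$. If $p_a(d)\neq0$, then $\operatorname{sign}(p_a(d))\,d\in U_a$.

## 3 Lower bounds for every dictionary

### 3.1 Positive resolution

**Theorem 1.** *Let H1 hold and let $0<\eta\le1$. Then*

$$\text{(i)}\quad J_\eta(A)\ge\frac{\sqrt{M-1}}{2\log(120N/\eta)},\qquad\qquad\text{(ii)}\quad J_\eta(A)\ge\frac{\eta M}{32\log(3N)}.$$

**Proof.** (i) Put $J:=J_\eta(A)$. The function $\Gamma_1$ is convex, even and coercive, and it vanishes at zero. So $X:=\{d:\Gamma_1(d)=\eta\}$ is the boundary of a symmetric convex body. For $d\in X$ and $\omega\ne\emptyset$,

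$$\|\Pi_\omega d\|^2\le\#\omega+\eta\le(1+\eta)\#\omega .$$

Thus $0\in\widehat F_{1+\eta}(d)$. Every optimal support for $\beta=1$ therefore has at most $J$ elements, and its fit has norm at most $R:=\sqrt{2J}$.

Let $\varepsilon:=\eta/(5R)$. For each $\omega$ of cardinality $J$, choose an $\varepsilon$-net inside the ball of radius $R$ in $\operatorname{range}(A_\omega)$, with at most $(1+2R/\varepsilon)^J\le(21J/\eta)^J$ points. List all these points as $z_1,\dots,z_P$. Then

$$2P\le2\binom NJ(21J/\eta)^J\le(120N/\eta)^J .$$

Let $X_a$ be the set of $d\in X$ for which some optimal support at $\beta=1$ has its fit within $\varepsilon$ of $z_a$. These closed sets cover $X$. If $X_a\cap\sigma X_b\ne\emptyset$ for some $\sigma\in\{-1,1\}$, Lemma 1 gives

$$\sigma\langle z_a,z_b\rangle\ge\eta/2-2R\varepsilon>0.\tag{3.1}$$

Enlarge the $X_a$ to open sets $U_a$ so that $U_a\cap\sigma U_b=\emptyset$ whenever $X_a\cap\sigma X_b=\emptyset$. By (3.1), $U_a\cap(-U_a)=\emptyset$.

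Define $p$ by (2.2) and put $B_{ab}:=\operatorname{sign}\langle z_a,z_b\rangle$. Whenever $p_a(d)p_b(d)\ne0$, (3.1) shows that $B_{ab}=\operatorname{sign}(p_a(d)p_b(d))$. Hence $\|Bp(d)\|_\infty=1$ on $X$. Lemma 2 yields $M-1\le4\log^2(2P)$, which proves (i).

(ii) Let $z$ be uniform on $\{-1,1\}^M$ and let $\zeta$ be standard Gaussian. Then

$$\mathbb E\,e^{\|\Pi_\omega z\|^2/4}=\mathbb E\,e^{\langle z,\Pi_\omega\zeta\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi_\omega\zeta\|^2/4}\le2^{\#\omega/2}.$$

By Markov's inequality and a union bound, $z/\sqrt{4\log(3N)}$ lies outside $K$ with probability at most $\sum_{k\ge1}(\sqrt2/3)^k<1$. So a point $d\in K$ of maximal norm obeys $\|d\|^2\ge M/(4\log(3N))$.

The vector $d$ is normal to $K$ at $d$, and the origin satisfies all constraints with $\omega\neq\emptyset$ strictly. Hence

$$d=\sum_\omega\lambda_\omega\Pi_\omega d,\qquad\lambda_\omega\ge0,$$

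where the sum runs over the nonempty $\omega$ with $\|\Pi_\omega d\|^2=\#\omega$. In particular, $\|d\|^2=\sum_\omega\lambda_\omega\#\omega$.

We use a Poisson form of Maurey's sampling argument. Put $\beta:=1/(1+\eta)$ and $t:=(1-\beta)/2$. Let $n_\omega$ be independent Poisson variables with means $t\lambda_\omega$. The vector $y:=\sum_\omega n_\omega\Pi_\omega d$ is a combination of at most $\sum_\omega n_\omega\#\omega$ columns. Therefore

$$\Gamma_\beta(d)\ge\mathbb E\Big[2\langle d,y\rangle-\|y\|^2-\beta\sum_\omega n_\omega\#\omega\Big]=(2t-t^2-t-\beta t)\|d\|^2=\frac{(1-\beta)^2}{4}\|d\|^2 .$$

Since $d\in K$, every $\hat u\in\widehat F_\beta(d)$ satisfies $\Gamma_\beta(d)\le(1-\beta)\|\hat u\|_0$. As $1-\beta\ge\eta/2$, we obtain $\|\hat u\|_0\ge\eta\|d\|^2/8$. □

### 3.2 Exact jumps

When $\eta=0$, the scalar products in Lemma 1 can be arbitrarily small, so a net no longer preserves their signs. We replace the net by a statistic built from halfspace depth.

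Put $H_\xi:=\{\alpha\in\mathbb R^J:\langle\xi,\alpha\rangle>0\}$. For a finitely supported probability measure $\mu$ on $\mathbb R^J$, for $x\ne0$ and for $j\in\mathbb I_J$, define

$$\operatorname{dep}_\mu(x):=\min\{\mu(H_\xi):\langle\xi,x\rangle>0\},$$

$$g_j^\pm(\mu):=\max\{\operatorname{dep}_\mu(x):x[1]=\dots=x[j-1]=0,\ \pm x[j]>0\},$$

and $f_j(\mu):=g_j^+(\mu)-g_j^-(\mu)$. The number $f_j(\mu)$ changes sign when $\mu$ is reflected through the origin. Moreover,

$$|f_j(\mu)-f_j(\mu')|\le2\sup_\xi|\mu(H_\xi)-\mu'(H_\xi)|.\tag{3.2}$$

**Lemma 3.**

*(i) If $\mu(H_u)=1$ for some $u$, then $\max_j|f_j(\mu)|\ge J^{-2}$.*

*(ii) For the empirical measure of $\alpha_1,\dots,\alpha_r\in\mathbb R^J$, all the $f_j$ are determined by the signs of at most $2(r+J)^{J^2}$ fixed polynomials in $(\alpha_1,\dots,\alpha_r)$ of degree at most $J^2$.*

**Proof.** (i) Put $m_j:=\max_{l\ge j}\max(g_l^+,g_l^-)$ and $m_{J+1}:=0$. Project $\mu$ radially onto the hyperplane $\langle u,\cdot\rangle=1$, which has dimension $J-1$. By the centerpoint theorem [5], this hyperplane has a point such that every closed halfspace containing it has mass at least $1/J$. Hence $m_1\ge1/J$.

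We claim that $m_{j+1}\ge\min(g_j^+,g_j^-)$. Assume that both numbers are positive, and let them be attained at $x$ and $x'$ with $x[j]=1=-x'[j]$. By Farkas' lemma, a point of positive depth lies in the cone generated by the support of $\mu$. So $\langle u,x+x'\rangle>0$, and $x+x'\ne0$.

The first $j$ coordinates of $x+x'$ vanish. Every $H_\xi$ containing $x+x'$ contains $x$ or $x'$, and the claim follows. Consequently $m_j-m_{j+1}\le|f_j|$. Summing over $j$ proves (i).

(ii) For a spanning list of vectors $v_i\in\mathbb R^J$, the signs of its $J\times J$ minors determine the set of sign vectors $(\operatorname{sign}\langle\xi,v_i\rangle)_i$, $\xi\in\mathbb R^J$; see [2, Chapter 3].

Let $\mathcal N$ be the list of generalized cross products of $J-1$ vectors among $\alpha_1,\dots,\alpha_r,e_1,\dots,e_J$. It contains every $e_j$ up to sign. Apply the fact above to the list $(\alpha_1,\dots,\alpha_r,e_1,\dots,e_J,x)$. It shows that $\operatorname{dep}_\mu(x)$ and the signs of the coordinates of $x$ are determined by the signs of the minors of $(\alpha,e)$ and of the numbers $\langle n,x\rangle$, $n\in\mathcal N$.

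A second application shows that the sign vectors $(\operatorname{sign}\langle n,x\rangle)_n$ that occur are determined by the signs of the minors of $\mathcal N$. The two families of minors have the stated number and degrees. □

**Theorem 2.** *Let H1 hold. Then $J_0(A)\ge c\,(M/\log^2N)^{1/9}$.*

**Proof.** Put $J:=J_0(A)$, $X:=\partial K$ and $\beta=1$. Each $d\in X$ has a nonempty optimal support, and all its optimal supports have at most $J$ elements.

*Step 1: an odd family of measures.* For $d_0\in X$, let $y(d_0)$ be the fit of an optimal support of maximal cardinality. By Lemma 1, $\langle y(d_0),\Pi_\omega d_0\rangle>0$ for every nonempty optimal support $\omega$. Indeed, otherwise the two supports would be disjoint and their union would be optimal.

Supports that are not optimal at $d_0$ remain so near $d_0$. Thus $d_0$ has an open neighborhood in $X$ on which $\langle y(d_0),\Pi_\omega d\rangle>0$ for every nonempty $\omega$ that is optimal at $d$. This neighborhood is disjoint from its negative.

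Take a finite subcover $(U_a)$, with associated vectors $y_a$, and define $p$ by (2.2). Let $\mu_d$ give mass $|p_a(d)|$ to the point $\operatorname{sign}(p_a(d))\,y_a$, for each $a$.

Given $d\in X$, enlarge a nonempty optimal support to a set $\omega$ of cardinality $J$, and write the original fit as $A_\omega u$. The image of $\mu_d$ under $A_\omega^T$ is then supported in $H_u$.

*Step 2: sampling.* The sets $H_\xi$ form a class of VC dimension $J$. So the empirical measure $\hat\mu$ of $r$ independent samples from any $\mu$ satisfies

$$\mathbb E\sup_\xi|\hat\mu(H_\xi)-\mu(H_\xi)|\le c\sqrt{J/r};$$

see [8, section 8.3]. Choose $r$ with $2\le r\le cJ^5$ so that this supremum is at most $1/(4J^2)$ with probability at least $3/4$.

Let $Y=(y^1,\dots,y^r)$, where each $y^i$ is a combination of at most $J$ columns. For $\#\omega=J$ and $j\in\mathbb I_J$, let $b(Y)[\omega,j]$ be the sign of $f_j$ at the empirical measure of $A_\omega^Ty^1,\dots,A_\omega^Ty^r$. The vector $b(Y)$ has $P\le JN^J$ entries. Define

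$$\phi(d):=\mathbb E\,b(Y),\qquad Y\sim\mu_d^{\otimes r}.$$

This map is odd and continuous. Step 1, Lemma 3(i) and (3.2) give $\|\phi(d)\|_\infty\ge3/4-1/4=1/2$.

*Step 3: counting.* Let $Q$ be the number of distinct vectors $b(Y)$. There are at most $N^{rJ}$ choices of the $r$ supports. For each choice, Lemma 3(ii) shows that $b(Y)$ is determined by the signs of at most $2N^J(r+J)^{J^2}$ polynomials of degree at most $J^2$ in the $rJ$ coefficients.

A family of $n$ polynomials of degree at most $\Delta$ in $v\ge2$ variables has at most $(50n\Delta)^v$ sign patterns [5, section 6.2]. Since $J<N$,

$$\log(2Q)\le c\,rJ^3\log N\le cJ^8\log N .$$

Apply Lemma 2 to the matrix whose columns are the vectors $b(Y)$. It gives $M-1\le cJ^9\log^2N$. □

### 3.3 Jumps starting at any level

**Corollary 1.** *Let H1 hold, let $0\le k\le M-2$ and let $0\le\eta\le1$. Let $J'$ be any of the lower bounds on $J_\eta$ in Theorems 1 and 2, with $M$ replaced by $M-k$. Then there are $d$, $\beta$, $\bar u\in\widehat F_{(1+\eta)\beta}(d)$ and $\hat u\in\widehat F_\beta(d)$ such that $\|\bar u\|_0=k$ and $\|\hat u\|_0\ge k+J'$.*

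**Proof.** Let $F$ be spanned by $k$ independent columns. Project all columns onto $F^\perp$ to obtain a dictionary $A'$ of rank $M-k$. Choose $d'\in F^\perp$ and $\beta$ realizing $J_\eta(A')$.

Choose $y\in F$ outside every column span that does not contain $F$, and put $d:=d'+ty$. For large $t$, every optimal support at either of the two parameters spans a space $G\supseteq F$. The corresponding objective value at parameter $\beta'$ is

$$\operatorname{dist}(d',G\cap F^\perp)^2+\beta'\dim(G\cap F^\perp)+\beta'k .$$

The spaces $G\cap F^\perp$ run over the column spans of $A'$. The optimal sparsities are therefore those of $(A',d')$ increased by $k$. □

## 4 Dictionaries with small jumps

We split the coordinates into blocks. Paying for a *gate* in a block lowers the price of fitting its coordinates, and a larger gate gives a lower price. Each gate also fits a few coordinates of other blocks for free. If many gates are open, these free coordinates are partly wasted. Large solutions are then less efficient than small ones.

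Fix integers $M\ge9$, $\rho\ge2$ and $1\le m\le\sqrt M$. Put

$$\Lambda:=\lceil\log_\rho M\rceil+5,\qquad\kappa:=\rho\Lambda^2,\qquad s:=\lceil M/m\rceil\ge m .$$

Split $\mathbb I_M$ into blocks $R_i$, $i\in\mathbb Z/m\mathbb Z$, of size $s$ or $s-1$. Denote the indices of $R_i$ by $(i,1),(i,2),\dots$

Let $\ell$ be the least integer with $\rho^\ell\ge s$. For $1\le t\le\ell+1$, put $g_t:=\rho^{t-1}$ and $\nu_t:=t+4$. Thus $g_\ell<s\le g_{\ell+1}$ and $\nu_t\le\Lambda$.

### 4.1 A covering problem

A *plan* opens some of the blocks and assigns a *tier* $t_i\in\mathbb I_\ell$ to each open block. It consists of the following sets.

- Each open block has a *gate* $Z_i:=\{(i,1),\dots,(i,g_{t_i})\}$, of cost $g_{t_i}$.
- Each open block has a *transversal* $T_i$, of cost zero. It is formed by choosing at most one index of $R_{i+q}$ for each $q\in\{1,\dots,g_{t_i}-1\}$ not divisible by $m$.
- There are any number of *private items*, each of cost one. Each is a subset of an open block $R_i$ with at most $\nu_{t_i}$ elements.
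- There are any number of *plain items*, each of cost one. Each is an arbitrary set of at most four indices.

The plan *covers* the union of these sets, and its cost is the sum of their costs. For a weight vector $w$, we write $w(S):=\sum_{\alpha\in S}w[\alpha]$.

**Proposition 1.** *Let $w\in[0,1]^M$. Assume that the weight covered by any plan is at most its cost plus 2. If a plan of cost $k\ge10240\kappa^2s$ covers $S$, then*

$$w(S)\le k+2-\frac{k}{100\kappa m}.$$

**Proof.** Put $E_i(t):=\sum_{\alpha\in R_i}(w[\alpha]-1/\nu_t)_+$. For $t\le\ell$, open $R_i$ at tier $t$ and cover its indices of weight greater than $1/\nu_t$ by as few private items as possible. The assumption gives $E_i(t)\le g_t+3$. Also $E_i(\ell+1)\le s\le g_{\ell+1}$. Hence

$$E_i(t)\le4g_t,\qquad1\le t\le\ell+1.\tag{4.1}$$

An index of weight greater than $1/\nu_t$ contributes at least $\Lambda^{-2}$ to $E_i(t+1)$. Therefore

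$$\#\{\alpha\in R_i:w[\alpha]>1/\nu_t\}\le4\kappa g_t,\qquad t\le\ell.\tag{4.2}$$

Call an open block *rich* if $E_i(t_i)\ge g_{t_i}/4$, and *poor* otherwise. Split the given plan into $2\ell+1\le2\Lambda$ subplans. One consists of the plain items. For each tier, one consists of the rich blocks and one of the poor blocks, with their gates, transversals and private items.

Some subplan has cost $k'\ge k/(2\Lambda)$. Let it cover $S'$, and put $\Delta:=k'-w(S')$. The remaining sets form a plan, to which the assumption applies. It is therefore enough to prove

$$\Delta\ge\frac{k}{100\kappa m}.\tag{4.3}$$

*Plain items.* Here (4.1) with $t=1$ gives $w(S')\le4k'/5+4m$. Thus $\Delta\ge k'/10$, which implies (4.3).

In the other cases, the subplan opens a set $O$ of $r$ blocks at one tier $t$, and it has $n$ private items. With $g:=g_t$, one has $k'=gr+n$.

*Many private items.* The gates and transversals have total weight at most $2gr$. By (4.1) at tier $t+1$, the private items cover weight at most $n\nu_t/\nu_{t+1}+4\rho gr$. Hence

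$$\Delta\ge n/\Lambda-(4\rho+1)gr\ge k'/\Lambda-5\rho gr .$$

If $gr\le k'/(10\rho\Lambda)$, then $\Delta\ge k'/(2\Lambda)$ and (4.3) holds. So we may assume that

$$gr\ge\frac{k}{20\kappa}\ge512\kappa s.\tag{4.4}$$

Let $w^+$ equal $(w-1/\nu_t)_+$ on the blocks of $O$ and zero elsewhere, and put $w^-:=w-w^+$. Each private item has $w^-$-weight at most one, so

$$w(S')\le n+\sum_{i\in O}E_i(t)+w^-\Big(\bigcup_{i\in O}(Z_i\cup T_i)\Big).\tag{4.5}$$

*Poor blocks.* The union in (4.5) can be covered by at most $gr/2+1$ plain items. Its weight is thus at most $gr/2+3$. Hence $\Delta\ge gr/4-3\ge gr/5$, and (4.4) gives (4.3).

*Rich blocks.* For $j\ne i$, let $n_{ij}$ count the $q\in\{1,\dots,g-1\}$ with $i+q=j$ modulo $m$. Let $T_i^*$ be the transversal formed by the $n_{ij}$ heaviest indices of each $R_j$, $j\neq i$. Within a block, $w^-$ is a nondecreasing function of $w$. So $w^-(T_i)\le w^-(T_i^*)$.

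Consider the plan that opens only $R_i$, uses $T_i^*$, and covers $W:=\{\alpha\in R_i\setminus Z_i:w[\alpha]>1/\nu_t\}$ by private items. Its cost is at most $g+\#W/\nu_t+1$. It covers the weight

$$w^-(Z_i)+E_i(t)+\#W/\nu_t+w(T_i^*).$$

The assumption therefore yields

$$E_i(t)+w^-(Z_i)+w^-(T_i)\le g+3-w^+(T_i^*).$$

For $j\in O$, the vector $w^+$ has sum at least $g/4$ on $R_j$. By (4.2), it has at most $4\kappa g$ nonzero entries there. Hence $w^+(T_i^*\cap R_j)\ge n_{ij}/(16\kappa)$. Inserting these bounds in (4.5) gives

$$\Delta\ge\frac{\Sigma}{16\kappa}-3r,\qquad\Sigma:=\sum_{i,j\in O,\ i\ne j}n_{ij}.\tag{4.6}$$

To bound $\Sigma$, put $\varphi(j):=\#\{0\le a<g:j+a\in O\}$ for $j\in\mathbb Z/m\mathbb Z$. Then $\sum_j\varphi(j)=gr$. The Cauchy–Schwarz inequality gives

$$\frac{g^2r^2}{m}\le\sum_j\varphi(j)^2=gr+2\sum_{q=1}^{g-1}(g-q)\,\#\{i\in O:i+q\in O\}\le gr+2g\Big(\Sigma+\frac{gr}m\Big).$$

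By (4.4), both $r$ and $gr/m$ are at least $512\kappa$. Thus $\Sigma\ge gr^2/(4m)-r/2$, and (4.6) yields

$$\Delta\ge\frac{gr^2}{64\kappa m}-4r\ge\frac{gr^2}{128\kappa m}\ge\frac{4gr}{m}.$$

Together with (4.4), this proves (4.3). □

### 4.2 Realization by a matrix

**Proposition 2.** *There is a matrix $A$ satisfying H1, with at most $M^{3\Lambda}$ columns that include $e_1,\dots,e_M$, such that the following holds whenever $\|d\|_\infty\le1$ and $w[\alpha]:=d[\alpha]^2$.*

*(i) If a plan of cost $k$ covers $S$, then some $\omega$ with $\#\omega\le k+1$ satisfies $\|\Pi_\omega d\|^2\ge w(S)-1$.*

*(ii) If $A_\omega$ has independent columns, then some plan of cost $\#\omega$ covers a set $S$ with $\|\Pi_\omega d\|^2\le w(S)+1$.*

**Proof.** Put $H:=\lceil\sqrt M\rceil$ and $\mathcal G:=\{x\in\mathbb Z^M:\|x\|_\infty\le H\}$. The columns depend on a small parameter $\tau>0$ and are of three kinds.

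- The *plain columns* are the $x\in\mathcal G$ with $\|x\|_0\le4$.
- Consider the triples $(i,t,v)$ where $t\le\ell$ and $v\in\mathcal G$ is supported in $R_i$, with $\|v\|_0\le\nu_t$. Number them $a=0,\dots,n-1$ and put $\varepsilon_a:=\tau^{s^a}$. The *private column* of triple number $a$ is
$$e_{i,1}+\varepsilon_ae_{i,2}+\dots+\varepsilon_a^{g_t-1}e_{i,g_t}+\varepsilon_a^{g_t}v .$$
- Put $\delta:=\tau^{s^n}$. The *link columns* are
$$e_{i,q+1}-e_{i,q}+\delta b,$$
where $1\le q<g_\ell$, $m\nmid q$, and $b\in\mathcal G$ is supported on at most one index of $R_{i+q}$.

Since $2H+1\le M$, there are at most $M^8+M^{2\Lambda}+M^3\le M^{3\Lambda}$ columns. We prove both claims as $\tau\to0$. Only finitely many column sets and grid vectors are involved, and $d$ is bounded, so a single small $\tau$ serves for all of them.

(i) Choose $y\in\mathcal G$ supported in $S$ with $|y[\alpha]/H-d[\alpha]|\le1/(2H)$ on $S$. Split $y$ according to the sets of the plan. It becomes the sum of a vector supported in the gates, one vector $x$ per plain item, one vector $v$ per private item, and one vector $b_{i,q}$ per transversal position.

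Take the plain columns $x$ and the private columns $(i,t_i,v)$. If some block is open, list all gate indices, block after block, as $\alpha_1,\dots,\alpha_G$. Take also the $G+1$ columns

$$e_{\alpha_1},\qquad e_{\alpha_{l+1}}-e_{\alpha_l}+\delta b\quad(1\le l<G),\qquad-e_{\alpha_G}.\tag{4.7}$$

Here $b=b_{i,q}$ if $(\alpha_l,\alpha_{l+1})=((i,q),(i,q+1))$ and $m\nmid q$. Otherwise $b=0$ and the column is plain. At most $k+1$ columns have been taken.

The columns in (4.7) sum to $\delta\sum b_{i,q}$, and their partial sums are $e_{\alpha_l}+O(\delta)$. Subtract multiples of these partial sums from a private column and divide by $\varepsilon_a^{g_t}$. Since $g_ts^a<s^n$, the result is $v+o(1)$.

So the distance from $y$ to the span of the chosen columns tends to zero. Consequently,

$$\|\Pi_\omega d\|^2\ge\|d\|^2-\|d-y/H\|^2-o(1)\ge w(S)-\tfrac14-o(1).$$

(ii) Let $k:=\#\omega$. Among the link columns of $\omega$ with the same pair $(i,q)$, keep one. Replace each of the others by its difference with the kept one, divided by $\delta$. The replacements are constant vectors with at most two nonzero entries, and the span is unchanged.

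The exterior product of these $k$ vectors is a nonzero polynomial in $\tau$. Let $\Omega$ be its lowest nonzero coefficient. The span converges to the $k$-dimensional space

$$F:=\{x:x\wedge\Omega=0\}.$$

Each $\varepsilon_a$ occurs in one column only, with exponents less than $s$. Distinct monomials in the $\varepsilon_a$ and $\delta$ are therefore distinct powers of $\tau$. Hence

$$\Omega=\pm\,x_1\wedge\dots\wedge x_l\wedge\Omega',$$

where $\Omega'$ is a coefficient of the exterior product of the kept link columns. Each $x_j$ is either one of the constant vectors, or one coefficient selected from a private column.

The space $F$ contains every $x_j$. It also contains the limit $e_{i,q+1}-e_{i,q}$ of every kept link column.

Suppose that $x_j$ is the last coefficient $v$ of a private column $(i,t,v)$. Replacing it by $e_{i,q}$, $q\le g_t$, gives the coefficient of a lower power of $\tau$, which is zero. Thus $e_{i,q}\wedge\Omega=0$, and

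$$e_{i,1},\dots,e_{i,g_t}\in F .$$

Open each block for which this happens, at the largest such tier $t$.

Call a kept link *inner* if $R_i$ is open and $(i,q+1)\in Z_i$, and *outer* otherwise. The vectors $e_\alpha$ with $\alpha$ in a gate, together with the limits of the outer links, form a triangular system. They are therefore independent. Extend them by some of the $x_j$ to a basis of the space spanned by them and all the $x_j$. This space lies in $F$, so the basis has at most $k$ elements.

Complete the plan as follows.

- The vectors $b$ of the inner links define the transversals.
- The support of each outer link column has at most three indices and becomes a plain item.
- The support of each $x_j$ in the basis becomes an item. It is private if $x_j$ is a last coefficient, and plain otherwise.

The cost equals the size of the basis. Add empty items to make it $k$. The covered set $S$ contains the supports of all the $x_j$ and of all the kept link columns. Hence $\Omega\in\bigwedge^k\mathbb R^S$ and $F\subseteq\mathbb R^S$. It follows that $\|\Pi_\omega d\|^2\le w(S)+o(1)$. □

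### 4.3 The square-root law

**Theorem 3.** *Let $M\ge9$ and $\rho\ge2$ be integers, and put $\Lambda=\lceil\log_\rho M\rceil+5$. For every $N\ge M^{3\Lambda}$ and every $\eta\in[0,1]$, there is an $M\times N$ matrix $A$ satisfying H1 with*

$$J_\eta(A)\le c\,\rho^3\Lambda^6\big(\sqrt M+\eta M\big).$$

**Proof.** If $200\kappa\eta>1$, the bound follows from $J_\eta(A)\le M$. Otherwise put

$$m:=\big\lfloor\min\{\sqrt M,\ 1/(200\kappa\eta)\}\big\rfloor\ge1,$$

with $1/0=\infty$. Take $A$ from Proposition 2, and repeat columns until there are $N$ of them.

Let $0\in\widehat F_{(1+\eta)\beta}(d)$, and rescale so that $(1+\eta)\beta=1$. Then $d\in K$. Since the $e_j$ are columns, $\|d\|_\infty\le1$. By Proposition 2(i), the weights $w[\alpha]=d[\alpha]^2$ satisfy the assumption of Proposition 1.

Suppose that an optimal support $\omega$ at $\beta$ has cardinality $k\ge10240\kappa^2s$. Propositions 2(ii) and 1 give

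$$(1-\eta)k\le\beta k\le\|\Pi_\omega d\|^2\le k+3-\frac{k}{100\kappa m}<\Big(1-\frac1{200\kappa m}\Big)k .$$

This contradicts the choice of $m$. Hence $J_\eta(A)<10240\kappa^2s$. Finally,

$$s\le2M/m\le4\sqrt M+800\kappa\eta M .\qquad\square$$

For $\rho=2$, Theorem 3 gives $J_\eta(A)\le c(\sqrt M+\eta M)\log^6M$ with $\exp(O(\log^2M))$ columns. For $\rho=\lceil M^\varepsilon\rceil$, it gives $J_\eta(A)=O_\varepsilon\big(M^{3\varepsilon}(\sqrt M+\eta M)\big)$ as soon as $N\ge M^{3/\varepsilon+18}$. Combining the latter with Theorem 1 determines the optimal order.

**Corollary 2.** *Let $M\to\infty$, with $0<\eta\le1$, $\log N/\log M\to\infty$ and $\log(N/\eta)=M^{o(1)}$. Then*

$$\boxed{\ \min_AJ_\eta(A)=\big(\sqrt M+\eta M\big)\,M^{o(1)},\ }$$

*where the minimum runs over all $M\times N$ matrices satisfying H1.*

### 4.4 Dictionaries that never skip the first level

One has $J_0(A)=1$ if and only if, for every $d\neq0$, problems $(\mathcal C_1)$ and $(\mathcal R_\beta)$ have the same optimal set on an open interval of parameters. The "if" part is Remark 1. Conversely, just below the least $\beta$ at which zero is optimal, the optimal supports are the largest ones that are optimal at that $\beta$.

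The next construction uses the set family of [1].

**Proposition 3.** *For $M\ge9$, there is $A$ satisfying H1 with $\log N\le c\sqrt M\log M$ and $J_\eta(A)=1$ for all $\eta\le1/(108M)$.*

**Proof.** Take $m=\lfloor\sqrt M\rfloor$ blocks and put $\gamma:=1/(2s(m+2))\ge1/(12M)$. Let $\mathcal S$ consist of the sets formed by one whole block and one index from each other block. For each $S\in\mathcal S$, take as columns a $\sqrt{\gamma/9}$-net of the unit sphere of $\mathbb R^S$. The total number of columns is $\exp(O(\sqrt M\log M))$.

Let $w\geq0$ be nonzero and put $W:=\max_{S\in\mathcal S}w(S)$. We claim that

$$w(S\cup S')\le(2-\gamma)W\qquad\forall S,S'\in\mathcal S.\tag{4.8}$$

Normalize $W=1$. Let $x$ be the largest weight in the whole blocks of $S$ and $S'$. We may arrange that an index carrying this weight belongs to both sets, without changing their union. So $w(S\cup S')\le2-x$, which settles the case $x\ge\gamma$.

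Let $a_i\ge a_i'$ be the two largest weights in $R_i$, and put $z:=\max_ia_i'$. Then $\sum_ia_i+z\le1$, so

$$\sum_i(a_i+a_i')\le\min\{2-2z,\ 1+mz\}\le2-\frac2{m+2}.$$

If $x<\gamma$, it follows that $w(S\cup S')\le2sx+2-2/(m+2)\le2-\gamma$. This proves (4.8).

Now let $d\in K\setminus\{0\}$ and $w[\alpha]=d[\alpha]^2$. The nets give $(1-\gamma/9)W\le1$. Group any $k\ge2$ columns in pairs and apply (4.8). For $\eta\le\gamma/9$, this gives

$$\|\Pi_\omega d\|^2\le(k-\lfloor k/2\rfloor\gamma)W\le\frac{1-\gamma/3}{1-\gamma/9}\,k<(1-\eta)k .$$

No such support is optimal at $\beta=1/(1+\eta)$. □

Theorem 2 supplies the matching lower bound on $N$.

**Corollary 3.** *For large $M$, the least $N$ for which some $M\times N$ matrix satisfying H1 has $J_0(A)=1$ lies between $\exp(c_1\sqrt M)$ and $\exp(c_2\sqrt M\log M)$, where $c_1,c_2>0$ are absolute constants.*

## 5 Conclusions and future work

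In high dimension, no dictionary of polynomial size avoids the loss of sparsity levels described in [6]. The loss occurs at the very start of the regularization path. At fine positive resolution, the best dictionaries of quasi-polynomial size lose $M^{1/2+o(1)}$ levels there.

These are worst-case statements about the data. The dictionaries of Theorem 3 are very ill-conditioned, and only their first jump is controlled. Three questions remain open.

- For $\eta=0$, our bounds place the exponent between $1/9$ and $1/2$ but do not determine it.
- We have not found the optimal dependence on $N$ when $\log N=M^a$ with $0<a<1/2$.
- We do not know whether a well-conditioned dictionary can reach the square-root order.
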